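# How many clause introductions can weak substitution redundancy save?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weak substitution redundancy (WSR) lets a proof step use some clauses for unit propagation and then discard them without checking them against the witness. We show that this can save exponentially many clause introductions over DSR, even though deletions are not counted. There are formulas with $N$ clauses and $O(\log N)$ variables that WSR refutes without new variables by introducing $O(\log N)$ clauses of width at most one. DSR needs $\Omega(N/\log^3N)$ introductions without new variables, and $\Omega(\sqrt N/\log N)$ with arbitrarily many. The first bound is nearly the largest possible: a WSR refutation with $L$ introductions of width at most $w$ yields a DSR refutation over the same variables with at most $N+(w+2)L$ introductions. The same formulas require size $\Omega(N/\log^2N)$ in a clausal, propagation-checked version of the dominance proof system.

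## 1 Introduction

Unsatisfiability proofs for SAT solvers may introduce clauses that the formula does not imply. Each such clause comes with a witness that repairs any model falsifying it. The witness is a partial assignment in DPR [10] and a substitution in DSR [5]. In both systems, every clause of the current formula must be checked against it.

Rebola-Pardo [11] relaxed DSR in two ways. First, the witness no longer has to turn the new clause into a tautology. Second, a step may be taken *modulo* a subformula, whose clauses help with the checks, are not checked themselves, and are then deleted. The resulting system is called WSR. In this work we ask how much these relaxations can save.

**Succinctness of WSR.** The main example in [11] is a refutation of the pigeonhole problem with $O(n^2)$ introductions. It does not separate WSR from DSR, since the DSR refutation in [5, Example 1.14] also has $O(n^2)$ introductions. Moreover, it only needs the first relaxation, which also appears in [8] and is accepted by the verified checker of [7].

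Chi [6] recently proved that WSR, DSR and DRAT are polynomially equivalent without new variables. In that simulation, the cost of one step is polynomial in the size of the current formula. This leaves open whether WSR can need far fewer introductions than DSR. We know of no earlier superconstant gap.

**Cores and dominance.** The second relaxation is used in [11] to extract smaller unsatisfiable cores. One would like to know the cost of certifying such a core in an existing proof format. That paper also leaves open whether the second relaxation can be simulated through the distinction between core and derived constraints in the dominance system of [3].

**Contributions.** In Section 3 we simulate WSR in DSR, paying for the second relaxation only once per deleted clause. For PR witnesses with at most one variable outside the introduced clause, two introductions per step suffice.

In Section 4 we construct formulas with $N$ clauses whose short WSR refutations use a modulo set once. The witness of that step sets three variables to true, two of them outside the introduced clause. In Section 5 we prove lower bounds for a random member of this family. They allow the first relaxation, new variables, and the deletion of input clauses.

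Section 6 draws the consequences. Without new variables, the gap between WSR and DSR is $O(\log N)$ against $\Omega(N/\log^3N)$ introductions. For every $\varepsilon>0$ there is also a gap of $O_\varepsilon(1)$ against $\Omega(N^{1-\varepsilon})$. For the first family we find the optimal DSR length for every number of new variables, up to polylogarithmic factors.

Our size lower bound also holds for dominance proofs over clauses with all conditions checked by unit propagation. In that setting, core and derived clauses cannot replace modulo sets without an overhead nearly linear in $N$. We make no claim about pseudo-Boolean constraints or cutting planes subproofs.

Throughout, neither deletions nor modulo sets are charged. All the lower bounds are below $N$, as the simulation requires, so they are consistent with [6].

## 2 Preliminaries

We follow the notation of [11]. Clauses are written $[l_1\dots l_k]$ and contain no complementary literals. The negation $\overline C$ of a clause is a cube. A *model* is a total assignment.

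A *substitution* $\sigma$ maps variables to literals, $\top$ or $\bot$, and moves a finite number $|\sigma|$ of variables. It *trivializes* a clause $D$ if the image of $D$ contains $\top$ or two complementary literals. Otherwise $D|_\sigma$ is that image without $\bot$, and $I\circ\sigma\models D$ if and only if $I\models D|_\sigma$. For a cube $R$, the substitution $R^\star$ maps the literals of $R$ to $\top$.

### 2.1 Redundancy notions

A clause $C$ is *RUP* over $F$ if unit propagation on $F$ from the assumptions $\overline C$ reaches a conflict. Contradictory assumptions count as a conflict. With this convention, the definitions in [5, 10, 11] take the following form.

**Definition 1.** A clause $D$ *passes* for $(C,\sigma)$ over $F$ if $\sigma$ trivializes $D$, or unit propagation on $F$ from $\overline C\wedge\overline{D|_\sigma}$ reaches a conflict.

The clause $C$ is *WSR* over $F$ upon $\sigma$ modulo $\Delta\subseteq F$ if every clause in $(F\setminus\Delta)\cup\{C\}$ passes over $F$. It is *SR* if in addition $\Delta=\emptyset$ and $\sigma$ trivializes $C$. It is *PR* if furthermore $\sigma=R^\star$ for a cube $R$.

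We use three immediate facts.

- Passing is preserved when $D$, $C$ or $F$ is enlarged.
- A clause of $F$ passes if $\sigma$ moves none of its variables.
- If $D$ passes, $I\models F$ and $I\not\models C$, then $I\circ\sigma\models D$.

### 2.2 Proof systems and their measures

The WSR instruction $\mathbf{w}\!:C,\sigma\setminus\Delta$ replaces $F$ by $(F\setminus\Delta)\cup\{C\}$, provided Definition 1 holds. DSR proofs consist of RUP introductions, SR introductions and arbitrary deletions. DPR is defined likewise. A refutation ends by introducing the empty clause.

We call a proof *strict* if it consists of WSR introductions modulo $\emptyset$ and arbitrary deletions. DSR proofs are strict, since RUP clauses are WSR upon the identity.

The *length* of a proof is its number of introductions. Its *size* is the sum of $1+|C|+|\sigma|$ over all introductions.

### 2.3 Core and derived clauses

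We use the following clausal version of the system in [3]. A configuration consists of *core* clauses $\mathcal K$, *derived* clauses $\mathcal D$, and a CNF formula $O(\vec z,\vec z\,')$. We write $I\preceq J$ if $O(I(\vec z),J(\vec z))$ holds, and require this to be a preorder.

Substituting into $O$ gives CNF formulas $O^\le_\sigma$ and $O^\ge_\sigma$. They hold in $I$ exactly when $I\circ\sigma\preceq I$ and $I\preceq I\circ\sigma$, respectively.

A pair $(C,\sigma)$ is *admissible* for $(\mathcal K,\mathcal D)$ if, over $\mathcal K\cup\mathcal D$, every clause of $\mathcal K$ passes, $C\vee E$ is tautological or RUP for every $E\in O^\le_\sigma$, and one of the following holds.

- **(red)** Every clause of $\mathcal D\cup\{C\}$ passes as well.
- **(dom)** $C$ is RUP over $\mathcal K\cup\mathcal D\cup O^\ge_\sigma$.

A *clausal dominance proof* from $F$ starts with $\mathcal K=F$ and $\mathcal D=O=\emptyset$. It has four rules.

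1. Add $C$ to $\mathcal D$, if $(C,\sigma)$ is admissible for $(\mathcal K,\mathcal D)$.
2. Remove $C$ from $\mathcal K$, if $(C,\sigma)$ is admissible by (red) for $(\mathcal K\setminus\{C\},\emptyset)$.
3. Move a clause from $\mathcal D$ to $\mathcal K$, or delete it from $\mathcal D$.
4. If $\mathcal D=\emptyset$, delete a clause from $\mathcal K$ or replace $O$.

The size counts $1+|C|+|\sigma|$ for rule 1, $|\sigma|$ for rule 2, and the number of symbols in each new $O$. A strict proof is a clausal dominance proof of the same size: keep $O$ empty and move each new clause to the core at once.

We need the soundness argument of [3] relative to a set $\mathcal I$ of models. Call a step $(C,\sigma)$ for $(\mathcal K,\mathcal D)$ *correct on $\mathcal I$* if the following hold for every $I\in\mathcal I$ that satisfies $\mathcal K\cup\mathcal D$ and falsifies $C$:

- $I\circ\sigma\in\mathcal I$, $I\circ\sigma\models\mathcal K$ and $I\circ\sigma\preceq I$;
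- $I\circ\sigma\models\mathcal D\cup\{C\}$ for a (red) step, and $I\not\preceq I\circ\sigma$ for a (dom) step.

Admissible steps are correct on the set of all models.

**Lemma 2.** *Consider a sequence of configurations that starts with $\mathcal D=\emptyset$ and follows rules 1–4, with admissibility replaced by correctness on $\mathcal I$. If some core has a model in $\mathcal I$, then so does $\mathcal K\cup\mathcal D$ in that configuration and all later ones.*

*Proof.* The core only grows by clauses from $\mathcal D$. So it suffices to prove this invariant: for each model $I\in\mathcal I$ of $\mathcal K$, there is a model $J\in\mathcal I$ of $\mathcal K\cup\mathcal D$ with $J\preceq I$.

It holds whenever $\mathcal D=\emptyset$, and rule 3 preserves it. For rule 2, if $I\models\mathcal K\setminus\{C\}$, then $I$ or $I\circ\sigma\preceq I$ satisfies the previous core, and the previous invariant applies.

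For rule 1, choose $J$ minimal among the models given by the previous invariant. This is possible because $\preceq$ depends on finitely many variables. If $J\models C$, we are done. Otherwise, in a (red) step $J\circ\sigma$ is the required model. In a (dom) step, applying the previous invariant to $J\circ\sigma$ contradicts minimality. ∎

In particular, every core in a refutation is unsatisfiable.

## 3 Simulating WSR in DSR

The simulation below combines familiar devices. Weakened clauses are harmless to a redundancy check [5, Lemma 1.20]. One auxiliary variable can control a witness [9]. A witness can be composed with the assumptions [5, Example 1.14], one literal at a time as in [2]. What matters here is that the cost in $N$ is additive.

**Theorem 3.** *Suppose a formula with $N$ clauses has a WSR refutation of length $L$ whose introduced clauses have width at most $w$. Then it has:*

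1. *a DSR refutation of length at most $N+4L$ with one additional variable;*
2. *a DSR refutation of length at most $N+(w+2)L$ over the same variables;*
3. *a DPR refutation of length at most $N+2L$ over the same variables, provided each witness is the identity or some $R^\star$ that trivializes its clause.*

*Proof.* Consider an instruction $\mathbf w\!:C,\sigma\setminus\Delta$ over $F$. With at most $|\Delta|$ RUP introductions and some deletions, we obtain
$$F'=(F\setminus\Delta)\cup\{C\vee D\mid D\in\Delta,\ C\vee D\text{ not tautological}\}.$$
Under $\overline C$, each clause $C\vee D$ propagates exactly as $D$ does, and the omitted clauses are satisfied. Hence the clauses of $(F\setminus\Delta)\cup\{C\}$ pass over $F'$. The other clauses of $F'$ contain $C$, so they pass too.

The modulo sets have at most $N+L$ clauses in total. It remains to introduce $C$ over $F'$, after which we delete the auxiliary clauses. If $\sigma$ is the identity or trivializes $C$, one introduction suffices. This proves (3).

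For (1), let $h$ be fresh. Introduce $C\vee[h]$ upon $\{h\mapsto\top\}$, and then $C\vee[\overline h]$ upon $\sigma\cup\{h\mapsto\bot\}$. In the second step, $C\vee[h]$ passes because $C$ did. Now $C$ is RUP.

For (2), assume $\sigma$ does not trivialize $C$. For each $l\in C|_\sigma\setminus C$, introduce $C_l=C\vee[\overline l]$ upon $\sigma_l=\overline{C_l}^{\,\star}\circ\sigma$. This witness trivializes every clause containing $C$. If it does not trivialize $D\in F'$, then the assumptions $\overline{C_l}\wedge\overline{D|_{\sigma_l}}$ include $\overline C\wedge\overline{D|_\sigma}$, so $D$ passes.

After these at most $w$ steps, propagation from $\overline C$ falsifies $C|_\sigma$ or reaches a conflict earlier. Since $C$ passes, it is now RUP. ∎

Following [5], the *discrepancy* of a witness $R^\star$ for $C$ is the number of variables of $R$ outside $C$. It is observed in [11] that RAT steps gain nothing from modulo sets. They gain little at discrepancy one.

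**Proposition 4.** *Suppose $R^\star$ trivializes $C$ and has discrepancy $d\le1$. Then a correct instruction $\mathbf w\!:C,R^\star\setminus\Delta$ can be replaced by $d+1$ PR introductions and some deletions.*

*Proof.* Delete the clauses of $\Delta$ satisfied by $\overline C$, since no check uses them. If $d=0$, each remaining $D\in\Delta$ is trivialized or contained in $C\vee D|_{R^\star}$. So it passes, and $C$ is PR.

If $d=1$, let $l\in R$ be the literal whose variable is outside $C$. Each remaining $D\in\Delta$ is trivialized or contained in $C\vee[\overline l]\vee D|_{R^\star}$. So we can introduce $C\vee[\overline l]$ upon $R^\star$.

Now $\overline C$ propagates $\overline l$. We can therefore delete the clauses of $\Delta$ containing $\overline l$ without affecting any check. The rest pass as in the case $d=0$, and $C\vee[\overline l]$ is trivialized. Hence $C$ is PR. ∎

## 4 Formulas with short WSR refutations

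Discrepancy two behaves very differently. We place useful lemmas in the formula behind a guard that only a modulo step can open cheaply. Yolcu and Heule [12] used guards in a similar way, with extension axioms, to separate systems without deletion.

### 4.1 The construction

Fix integers $q,r\ge2$. Let $B=q^r$ and $n=200\lceil\log_2B\rceil$. We use

- *address variables* $a_{k,j}$ for $1\le k\le r$ and $1\le j<q$;
- *data variables* $x_1,\dots,x_n$;
- *selectors* $u_1,u_2$ and *flags* $g_0,\dots,g_{10}$.

These $v=r(q-1)+n+13$ variables are called *old*, and all others *new*. Define
$$A_{k,d}=[a_{k,1}\dots a_{k,d-1}\,\overline{a_{k,d}}]\quad(1\le d<q),\qquad A_{k,q}=[a_{k,1}\dots a_{k,q-1}].$$
Unit propagation refutes $\{A_{k,1},\dots,A_{k,q}\}$.

For an *address* $b=(d_1,\dots,d_r)\in\{1,\dots,q\}^r$, let $A_b=\bigvee_kA_{k,d_k}$. Every model falsifies exactly one $A_b$, and we call $b$ its address. The cube $\overline{A_b}$ contains a literal of every other $A_{b'}$.

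For five distinct variables, let $T(y_1,\dots,y_5)$ consist of the eight clauses
$$[y_1\ {\pm y_2}\ {\pm y_3}]\qquad\text{and}\qquad[\overline{y_1}\ {\pm y_4}\ {\pm y_5}].$$
We call $y_1$ the *root*, and the two groups of four clauses the *branches*. Every model falsifies exactly one of the eight clauses.

Each address $b$ has a *key* $s_b$, which is a list of ten distinct data variables. Let $T_b^1$ and $T_b^2$ be $T$ applied to its first and last five entries. Let $W_{b,j}$ be the set of the $2^j$ clauses whose variables are exactly its first $j$ entries.

For a family of keys $s=(s_b)_b$, we define $\Phi_s=P\cup\Delta\cup M$ by
$$
\begin{aligned}
P&=\{[u_1u_2],\ [\overline{g_{10}}\,u_1],\ [\overline{g_{10}}\,u_2]\}\cup\{[\overline{g_j}\,g_{j+1}]\mid0\le j<10\},\\
\Delta_b^e&=\{[\overline{u_e}]\vee A_b\vee K\mid K\in T_b^e\},\qquad \Delta_b=\Delta_b^1\cup\Delta_b^2,\qquad\Delta=\textstyle\bigcup_b\Delta_b,\\
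M_j&=\{[\overline{u_1}\,\overline{u_2}\,\overline{g_j}]\vee A_b\vee K\mid b\text{ an address},\ K\in W_{b,j}\},\qquad M=\textstyle\bigcup_{j=0}^{10}M_j.
\end{aligned}
$$
The formula has $N=2063B+13$ clauses. We call the input clauses in $\Delta\cup M$ *keyed*. A copy introduced by a proof does not count as keyed.

Informally, $M$ is only useful when both selectors are true. The clauses $\Delta_b^2$ obstruct switching $u_2$ on, but are needed while $u_2$ can be the only true selector. The same holds for $\Delta_b^1$ and $u_1$. A modulo step avoids this deadlock by discarding both sets at once.

### 4.2 The refutation

**Theorem 5.** *For every $s$, the following is a WSR refutation of $\Phi_s$ of length $r+11$ and size $O(r)$.*
$$
\begin{aligned}
&\mathbf w\!:[g_{10}],\ \{g_{10}\mapsto\top,\ u_1\mapsto\top,\ u_2\mapsto\top\}\setminus\Delta\\
&\mathbf w\!:[g_j],\ \{g_j\mapsto\top\}\setminus\emptyset&&\text{for }j=9,\dots,0\\
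&\mathbf w\!:[a_{k,1}],\ \{a_{k,1}\mapsto\top\}\setminus\emptyset&&\text{for }k=1,\dots,r-1\\
&\mathbf w\!:[\,],\ \mathrm{id}\setminus\emptyset
\end{aligned}
$$

*Proof.* In the first step, the clauses of $P$ are trivialized or unchanged. For a clause in $M_j$ with $j<10$, the assumptions include $g_j$ and $\overline{g_{10}}$, and propagation on $P$ reaches a conflict. A clause of $M_{10}$ reduces to $A_b\vee K$ with $K\in W_{b,10}$. Its negation falsifies one clause of $T_b^1$ and one of $T_b^2$. Then $\Delta_b$ propagates $\overline{u_1}$ and $\overline{u_2}$, contradicting $[u_1u_2]$.

When introducing $[g_j]$, only clauses containing $\overline{g_j}$ matter. The one in $P$ reduces to $[g_{j+1}]$, which is present. For a clause in $M_j$, the two clauses of $M_{j+1}$ that extend its data part give a conflict.

When introducing $[a_{k,1}]$, only clauses of $M$ containing $\overline{a_{k,1}}$ matter. The assumptions for such a clause make both selectors true and fix every address digit except the $k$-th. Since $[g_0]$ is present, $M_0$ reduces to $A_{k,1},\dots,A_{k,q}$, giving a conflict.

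Finally, the units propagate $u_1$ and $u_2$ and reduce $M_0$ to $A_{r,1},\dots,A_{r,q}$. ∎

## 5 Lower bounds

From now on the keys are chosen independently and uniformly, and $B$ is sufficiently large. We show that a fixed short proof works for only an exponentially small fraction of the families $s$, whichever keyed clauses it deletes. A union bound over proofs then gives the lower bounds.

### 5.1 Challenges

A model is *at position* $(b,e,\xi)$ if it satisfies
$$Q_{b,e}=\overline{A_b}\wedge u_e\wedge\overline{u_{3-e}}$$
and its restriction to the data variables is $\xi$. The cube $Q_{b,e}$ contains a literal of every keyed clause outside $\Delta_b^e$. Hence a model at this position falsifies exactly one keyed clause, which lies in $\Delta_b^e$. The formula $P$ has a model at every position, with all flags false.

Consider a triple $(G,C,\sigma)$ consisting of a formula, a clause and a substitution. Let $Q$ be some $Q_{b,e}$, possibly extended by one data literal. Let $E$ be the empty clause, or some $A_{b'}$ extended by at most 23 literals over selectors, flags and data variables.

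The *trail* $\mathrm{Tr}(Q,E)$ is the set of literals obtained by unit propagation on $G$ from
$$Q\wedge\overline C\wedge\overline{E|_\sigma}.$$
It is defined if $\sigma$ does not trivialize $E$ and no conflict occurs. A trail is *wide* if it assigns more than $n/20$ data variables.

Given a set of triples, an assignment $\xi$ is *good* if it is inconsistent with all their wide trails. A position is good if its $\xi$ is good.

**Lemma 6.** *Fix at most $B^3$ triples. Suppose $G\cup\Theta$ is unsatisfiable, where $\Theta\subseteq\Delta\cup M$, and $G$ has a model at every good position with address $b$. Then $\Delta_b\subseteq\Theta$.*

*Proof.* A triple has at most $2B(2n+1)\bigl(1+B(2n+27)^{23}\bigr)\le B^3$ trails. So the fraction of assignments $\xi$ that are not good is at most $B^6\,2^{-n/20}<1/8$.

A clause $D\in\Delta_b^e$ has three data literals, so some good $\xi$ falsifies all three. A model of $G$ at $(b,e,\xi)$ satisfies every keyed clause except $D$. Therefore $D\in\Theta$. ∎

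**Definition 7.** A *challenge* for $b$ is a tuple $(G,C,\sigma,I)$ where $I\models G$, $I\not\models C$, and $I$ is at a position $(b,e,\xi)$ that is good for $(G,C,\sigma)$. Challenges are of two kinds.

- A *static* challenge is *met* by $s$ if $C$ is RUP over $G\cup\Delta\cup M$.
- In a *moving* challenge, $I\circ\sigma$ is not at $(b,e,\xi)$. It is *met* by $s$ if all clauses of $\Delta_b$, and at least one keyed clause falsified by $I\circ\sigma$, pass for $(C,\sigma)$ over $G\cup\Delta\cup M$.

**Lemma 8.** *Fix challenges for $m$ distinct addresses. The probability that $s$ meets all of them is at most $\exp(-m/(4n))$.*

*Proof.* Consider the challenge for $b$, and put $J=I\circ\sigma$. Suppose $I\models Q$ and $J\not\models E$. Then $I$ satisfies $G$ and the assumptions of $\mathrm{Tr}(Q,E)$. So this trail is defined and true in $I$. Since $\xi$ is good, it is not wide.

Suppose propagation from the same assumptions reaches a conflict on $G\cup\Delta\cup M$. Then, under the trail, some keyed clause has no true literal and at most one unassigned literal. This clause lies in $\Delta_b^e$, because $Q$ satisfies the others. We conclude:

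> (∗) The trail assigns at least two data variables of a clause in $\Delta_b^e$ that it does not satisfy.

Thus (∗) holds if a static challenge is met and $E$ is empty. It also holds whenever $E$ contains a clause that passes.

We use the following estimate. Fix all other keys and at most five entries of $s_b$, and suppose these determine the trail. The probability that the trail assigns any of at most five specified further entries is at most
$$5\cdot\frac{n/20}{n-5}\le\frac12.\tag{1}$$

We now find an event $\mathcal E_b$ that is necessary for meeting the challenge. Cases 2–5 concern moving challenges. In cases 1–3, $\mathcal E_b$ is the event that $\mathrm{Tr}(Q_{b,e},E)$ assigns a variable of $T_b^e$.

1. *The challenge is static.* Take $E=[\,]$. The trail does not depend on $s$.

2. *$J$ has an address $b'\ne b$.* Let $E$ consist of $A_{b'}$ and the 23 literals false in $J$ over the selectors, the flags and the entries of $s_{b'}$. Then $E$ contains every keyed clause falsified by $J$. The trail depends only on $s_{b'}$.

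3. *$J$ has address $b$ and satisfies $u_{3-e}$.* Let $E$ be the clause of $\Delta_b^{3-e}$ falsified by $J$. The trail depends only on the five entries that define $T_b^{3-e}$.

4. *$J$ has address $b$ and falsifies both selectors.* Then $J$ satisfies all keyed clauses, so the challenge is never met. Let $\mathcal E_b$ be empty.

5. *$J\models Q_{b,e}$.* Then $I$ and $J$ differ on some data variable; fix one and call it $x$. With probability $1/n$, the root of $T_b^e$ is $x$. Condition on this, and on the other two variables of the branch falsified by $J$. Let $E$ be the clause of $\Delta_b^e$ falsified by $J$, and let $Q$ extend $Q_{b,e}$ by the value of $x$ in $I$. The trail is now determined, and it satisfies all four clauses of that branch. So (∗) requires it to assign one of the two remaining variables of $T_b^e$. Let $\mathcal E_b$ be the event that it does so or that the root is not $x$.

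By (1), in every case $\mathcal E_b$ has probability at most $1-1/(2n)$ for each fixed value of the other keys. It depends on $s_b$ and on at most one other key $s_{b'}$.

Draw an arc $b\to b'$ for each such dependence. This graph has no loops and outdegree at most one, so its cycles are disjoint and have length at least two. Removing one address from each cycle leaves an acyclic set of at least $m/2$ challenged addresses.

Reveal the keys outside this set first. Then reveal those inside it, with $s_{b'}$ before $s_b$ whenever $b\to b'$. For each $b$ in the set, $\mathcal E_b$ is decided when $s_b$ is revealed. All these events therefore hold with probability at most $(1-1/(2n))^{m/2}\le\exp(-m/(4n))$. ∎

### 5.2 A nearly linear bound on size

**Theorem 9.** *There is an absolute constant $c>0$ such that, with probability tending to 1 as $B\to\infty$, every clausal dominance refutation of $\Phi_s$ has size at least $cN/\log^2N$. In particular this holds for strict and DSR refutations. New variables are allowed.*

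*Proof.* Consider refutations of size at most $S\le B$. Keyed clauses stay in the core until they are deleted. The *skeleton* of a refutation is obtained by erasing the keyed clauses from all configurations, together with the steps that delete them. It starts from the core $P$.

At most $S+13$ clause occurrences are not keyed. Each is moved at most once and removed at most once. After renaming new variables, a skeleton is thus described by $O(S)$ symbols from an alphabet of size $O(B)$. So there are $2^{O(S\log B)}$ skeletons.

Fix a skeleton. From it alone we construct a challenge for each address. These challenges will be met by every $s$ for which $\Phi_s$ has a refutation with this skeleton.

For a step $(C,\sigma)$ under rule 1 or 2, let $(\mathcal K,\mathcal D)$ be the pair for which it must be admissible. Let $G$ be the non-keyed part of $\mathcal K\cup\mathcal D$. The *side formulas* of the step are the following, with cubes read as sets of unit clauses:

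- $\overline{E|_\sigma}$, for each non-keyed clause $E$ that must pass and is not trivialized;
- $\overline E$, for each $E\in O^\le_\sigma$;
- $O^\ge_\sigma$, if the step uses (dom).

By admissibility, $C$ is RUP over $G\cup H\cup\Delta\cup M$ for every side formula $H$. Define goodness by all the triples $(G,C,\sigma)$ and $(G\cup H,C,\sigma)$. There are $O(S^2)\le B^3$ of them.

Let $p$ be a position. The formula $P$ has a model at $p$, and the skeleton derives the empty clause. By Lemma 2, some step of the skeleton is incorrect on the set of models at $p$.

For each address $b$, take the first step of the skeleton that is incorrect at some good position with address $b$. Fix a model $I$ witnessing this. Then $I\models G$ and $I\not\models C$.

If $I$ satisfies a side formula $H$, then $(G\cup H,C,\sigma,I)$ is a static challenge, and it is met.

Otherwise, the only correctness condition that can fail is that $I\circ\sigma$ stays at the position of $I$. So $(G,C,\sigma,I)$ is a moving challenge, and $I\circ\sigma$ satisfies the non-keyed part of $\mathcal K$. Since $\mathcal K$ is a core of the refutation, it is unsatisfiable. Hence $I\circ\sigma$ falsifies a keyed clause in $\mathcal K$.

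All earlier steps of the skeleton are correct at each good position with address $b$. By Lemma 2, the non-keyed part of $\mathcal K$ has a model at each of these positions. Lemma 6 then gives $\Delta_b\subseteq\mathcal K$. All clauses of $\mathcal K$ pass, so the challenge is met.

By Lemma 8, a refutation of size at most $S$ exists with probability at most
$$2^{O(S\log B)}\exp(-B/(4n)).$$
This tends to zero for $S=cN/\log^2N$ with $c$ small enough. ∎

### 5.3 Length with unlimited new variables

A proof with few introductions can be arbitrarily large if it uses many new variables. To bound its length we must count something smaller than a skeleton. We use the observation, standard in clause space lower bounds [1], that $\ell$ true literals suffice to keep $\ell$ clauses satisfied.

**Theorem 10.** *There is an absolute constant $c>0$ such that, with probability tending to 1 as $B\to\infty$, every strict refutation of $\Phi_s$, with any number of new variables, has length at least $c\sqrt{N/(v\log N)}$.*

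*Proof.* Consider a strict refutation of length at most $L$, where $1\le L\le c\sqrt{N/(v\log N)}$. Let its $t$-th introduction be $(C_t,\sigma_t)$, over the formula $F_t$. Each $F_t$ is unsatisfiable. Let $G_t$ be its non-keyed part, and put $\ell=L+13$. Then $G_1\subseteq P$, $G_{t+1}\subseteq G_t\cup\{C_t\}$ and $|G_t\cup\{C_t\}|\le\ell$.

Call a clause *long* if it has at least $2\ell+v+2$ new variables. Write $G^-$ for $G$ without its long clauses. We have the following repair property.

> (†) If $|G|\le\ell$, $I\models G^-$ and $Z$ is a set of at most $v$ new variables, then some model of $G$ agrees with $I$ on $Z$ and on the old variables.

Indeed, reserve one true literal from each clause of $G^-$. Then satisfy each long clause through its own unreserved new variable outside $Z$.

Let $\sigma_t^-$ be the restriction of $\sigma_t$ to the old variables. The *outline* of the refutation records every $G_t^-$, every $\sigma_t^-$, and every $C_t$ that is not long. The sets $G_t^-$ are specified by the deletion times of the recorded clauses and of those in $P$. Up to renaming, there are $2^{O(L(L+v)\log B)}$ outlines.

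Fix an outline. Define goodness by the triples $(G_t^-,C_t,\sigma_t^-)$ with $C_t$ not long.

For an address $b$, let $t$ be least such that $G_t\cup\{C_t\}$ has no model at some good position $p$ with address $b$. Such a $t$ exists because the last clause is empty. By (†), both $t$ and a choice of $p$ are determined by the outline.

By minimality, $G_t$ has a model at every good position with address $b$. This has two consequences. First, $\Delta_b\subseteq F_t$ by Lemma 6. Second, $C_t$ has at most $\ell$ new variables: otherwise we could take a model of $G_t$ at $p$, reserve one true literal per clause, and satisfy $C_t$ through an unreserved new variable.

Using only the outline, choose a model $I$ of $G_t^-$ at $p$. It falsifies $C_t$ by (†). Put $J=I\circ\sigma_t^-$. Call $b$ *exempt* if no model of $G_t\cup\{C_t\}$ agrees with $J$ on the old variables. By (†), this also depends only on the outline.

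*Few addresses are exempt.* Fix a refutation with this outline. For each $t$ and each $E\in G_t\cup\{C_t\}$ not trivialized by $\sigma_t$, fix a run of unit propagation showing that $E$ passes. There are at most $L\ell$ runs. Each uses at most $v+1$ keyed clauses, since these contain only old variables.

Let $b$ be exempt. Apply (†) to $G_t$ and $I$, where $Z$ consists of the new variables in the $\sigma_t$-images of old variables. This gives a model $I'$ of $G_t$ at $p$, which must falsify $C_t$. The model $I'\circ\sigma_t$ agrees with $J$ on the old variables, so it falsifies some $E\in G_t\cup\{C_t\}$.

Thus $I'$ satisfies the assumptions of the run for $(t,E)$, and must falsify a clause used in that run. This clause lies in $\Delta_b$. Hence at most $L\ell(v+1)\le B/2$ addresses are exempt.

*Every other address yields a challenge that is met.* Suppose $b$ is not exempt. Then some model of $G_t\cup\{C_t\}$ agrees with $J$ on the old variables. So $J$ is not at $p$, and $(G_t^-,C_t,\sigma_t^-,I)$ is a moving challenge. Since $F_t$ is unsatisfiable, $J$ falsifies a keyed clause of $F_t$.

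This clause and all clauses of $\Delta_b$ pass for $(C_t,\sigma_t^-)$ over $F_t$. Each such check assumes values for at most $\ell+v$ new variables, and propagates at most $\ell$ more. Every long clause therefore keeps two unassigned literals and is never used. So the checks succeed over $G_t^-\cup\Delta\cup M$, and the challenge is met.

By Lemma 8, a strict refutation of length at most $L$ exists with probability at most
$$2^{O(L(L+v)\log B)}\exp(-B/(8n)).$$
Since $v\ge n$, we have $L^2\log B=O(c^2B/n)$. Since $r\ge2$, we have $v=O(\sqrt B)$, and so $Lv\log B=o(B/n)$. The probability tends to zero for small enough $c$. ∎

## 6 Applications

### 6.1 The gap between WSR and DSR

Fix keys for which Theorems 9 and 10 both hold. A strict proof of length $L$ that mentions $V$ new variables has size at most $L(2v+2V+1)$. For $q=2$ we have $v=O(\log N)$, and for fixed $r$ we have $v=O(N^{1/r})$. Together with Theorem 5, this gives the following.

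**Corollary 11.**

1. *There are formulas with $N$ clauses and $O(\log N)$ variables, for arbitrarily large $N$, that have WSR refutations of length $O(\log N)$ without new variables. Their DSR refutations have length $\Omega(N/\log^3N)$ without new variables, and $\Omega(\sqrt N/\log N)$ in general.*
2. *For each fixed $r\ge2$ there are formulas with $N$ clauses, for arbitrarily large $N$, that have WSR refutations of length $r+11$ without new variables. Their DSR refutations without new variables have length $\Omega(N^{1-1/r}/\log^2N)$.*

By Theorem 3, any formulas with the size parameters and WSR length of part 1 have DSR refutations of length $N+O(\log^2N)$ without new variables. So the first gap is optimal up to a factor $O(\log^3N)$. By Proposition 4, such a gap is impossible for PR witnesses of discrepancy at most one.

For our formulas, the dependence on new variables is also nearly tight. The upper bound proves a lemma once and uses it for many instances, in the spirit of [4].

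**Proposition 12.** *Let $q=2$, with keys as above. The shortest DSR refutation of $\Phi_s$ that mentions at most $V$ new variables has length $N/(V+1)+\sqrt N$, up to a factor $O(\log^3N)$.*

*Proof.* The lower bound follows from Theorems 9 and 10.

The proof of Theorem 5 shows that each $A_b\vee K$ with $K\in W_{b,10}$ is RUP over $\Phi_s$. Resolving these clauses gives a refutation of length $O(N)$. This settles the case $V\le10$.

Otherwise, take the largest integer $k\le r/2$ with $10\cdot2^k+1\le V$. Split each address as $b=(\alpha,\beta)$, where $\beta$ has $k$ digits, and write $A_b=A'_\alpha\vee A''_\beta$. Take new variables $h$ and $y_{\beta,1},\dots,y_{\beta,10}$ for all $\beta$.

First, for each $\beta$ and each clause $K$ on exactly the variables $y_{\beta,1},\dots,y_{\beta,10}$, introduce $[\overline h]\vee A''_\beta\vee K$ upon $\{h\mapsto\bot\}$.

Second, for each $\alpha$, introduce $[h]\vee A'_\alpha$. The witness maps $h$ to $\top$ and each $y_{\beta,j}$ to the $j$-th entry of $s_{(\alpha,\beta)}$. Clauses of the first group pass by the RUP property above. Those of the second group are trivialized, and $\Phi_s$ is unchanged.

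Resolution now derives $[\overline h]$ from the first group and $[h]$ from the second. The total length is $O(2^k+2^{r-k})=O(\sqrt N+N/(V+1))$. ∎

### 6.2 The cost of smaller cores

Backwards checking of a DPR proof marks the clauses used in each check. The fixpoint method then checks the newly marked clauses against the witness too. The method of [11] puts them in a modulo set instead, and so produces a WSR refutation of its core.

By Theorem 3(3), that core can always be certified in DPR, with at most one extra introduction per core clause and per proof step. This overhead is nearly unavoidable.

**Corollary 13.** *There are formulas with $\Theta(N)$ clauses and DPR refutations of length $O(\log N)$ without new variables for which backwards checking with WSR marking can return a core whose DSR refutations without new variables all have length $\Omega(N/\log^3N)$.*

*Proof.* Take $q=2$ and add to $\Phi_s$ the clauses
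$$\Gamma=\{[g_{10}]\vee A_b\vee K\mid b\text{ an address},\ K\in T_b^1\cup T_b^2\}.$$
The first witness in Theorem 5 trivializes $\Gamma$, and $\Gamma$ makes every clause of $\Delta$ pass. So the first step becomes a PR introduction. Deleting $\Delta\cup\Gamma$ and continuing as before gives a DPR refutation of length $r+11$.

Suppose the checker uses WSR marking with the propagation runs from the proof of Theorem 5. It never checks $\Delta$, and so never marks $\Gamma$. Its core is contained in $\Phi_s$. Since deletions are free, the lower bound for $\Phi_s$ applies to this core. ∎

The fixpoint method, in contrast, returns a core refuted by a subproof of the short DPR refutation.

## 7 Conclusion

A single step modulo a subformula, with a witness that sets three variables, can replace nearly one DSR introduction per input clause when new variables are forbidden. The simulation in Section 3 shows that modulo sets never save more than one introduction per deleted clause.

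On our formulas with logarithmically many variables, unlimited new variables reduce the DSR length to about $\sqrt N$ but no further. Clausal dominance reasoning leaves the size nearly linear in $N$.

Two questions remain. Our keys are random, and we do not have a deterministic polynomial-time construction of suitable ones. We also do not know whether Theorem 9 extends to the full pseudo-Boolean system of [3].
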